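# THE EXPONENTIAL WORST CASE COST OF SPOKE INTERCONNECTS IN LAYERED ALTERNATING PROJECTION NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Marks, Oh, Atlas and Ritcey proposed two hidden layers of exponential neurons for the alternating projection neural network. One has weight vectors of equal length, called spokes. The other has stochastic weights. We determine how many neurons each design needs in a fixed input dimension $d\ge2$. The two classes are disjoint unions of closed pixels from an $n\times\cdots\times n$ grid, and every point of both must be classified correctly. Spokes can do this if and only if neither class encloses a point of the other. Among such tasks, the worst requires $\exp(\Theta(n^d))$ unit spokes. The lower bound holds for arbitrary spoke directions, common length and output weights. It also holds with an output bias and any fixed number of different lengths, provided these are at most a small constant times $n$. With high probability, $O(n^d)$ stochastic neurons suffice for all tasks. We also prove a sharp Descartes rule of signs for the decision regions of a spoke network.

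## 1. INTRODUCTION

The layered alternating projection neural network (APNN) of Marks, Oh, Atlas and Ritcey [1] has a fixed hidden layer and learns only the interconnects to its output. Two designs with exponential hidden neurons are tested in [1]. In the first, the hidden weight vectors are equally spaced *spokes* of the unit circle. In the second, they are drawn uniformly from a square (see also [2]). Both generalize well on two bit parity, and the authors indicate that more complicated partitions call for more spokes.

In this paper, we ask which partitions can be reached by adding spokes, and how many must be added. The input dimension $d\ge2$ is fixed, and classification is required to be exact. The answers are as follows.

(a) Every decision region of a spoke network is unbounded. The greatest possible number of negative regions equals the number of clusters of negatively weighted spokes in the edge graph of their convex hull. Feliu and Telek [3, Problem 1.1] ask for a sharp rule of this kind for general exponential sums, and give conditions that ensure at most one or two negative regions (see also [4]). Our rule settles their problem for exponents on a sphere. Unbounded regions are known to occur, for a different reason, in narrow deep networks [5].

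(b) For large $n$, some tasks on $n^d$ pixels can be solved by spokes, but only by at least $\exp(cn^d)$ of them. This is our main result. It places no restriction on the output weights or on how they are learned. We know of no earlier superpolynomial bound for these networks. The familiar lower bounds for shallow networks are exponential in the dimension [6], or in the depth of a competing network that oscillates exponentially often [7]. Ours applies in the plane and is exponential in the number of pixels.

(c) The bound is sharp up to the constant $c$. Every pixel task that spokes can solve is solved by $\exp(Cn^d)$ well spread unit spokes. In the plane, the equally spaced spokes of [1] will do.

(d) With high probability, the stochastic design solves all pixel tasks with $O(n^d)$ neurons. No fixed hidden layer does better in order.

For suitable other nonlinearities, biases in the hidden layer make unit weight vectors sufficient for universal approximation [8]. An exponential neuron absorbs its bias into its output weight. A spoke network therefore always satisfies one partial differential equation, and our proofs exploit this.

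The analytic ideas have a long history. Approximation by global solutions of elliptic equations is due to Lax [9] and Malgrange [10], and was used to prescribe level sets in [11]. Rüland and Salo [12] made it quantitative on fixed domains by combining duality with propagation of smallness. We follow that plan for (c). Doubly exponential growth along a channel is a classical Phragmén–Lindelöf phenomenon, used in nodal geometry in [13]. For (b), we construct a task whose labels force such growth, and then count neurons with the Turán–Nazarov inequality [14].

Sections 2 and 3 give the analytic tools and the network model. Results (a) through (d) are proved in Sections 4 through 7. Supporting lemmas are proved in the appendices.

## 2. AN OVERVIEW OF THE MODIFIED HELMHOLTZ EQUATION

If $|w|=\lambda$, then $e^{w\cdot x}$ satisfies $\Delta u=\lambda^2u$. Let $\psi(s)$ be the mean of $e^{s\theta_1}$ over unit vectors $\theta\in\mathbb R^d$. Then $\psi\ge1$, and for each $a<1$ we have $\psi(s)\ge c_ae^{as}$ for $s\ge0$, with $c_a>0$. Solutions of the equation are real analytic and have the mean value property

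$$\text{mean of }u\text{ on }\partial B(x,s)=\psi(\lambda s)\,u(x). \tag{1}$$

Here $B(x,s)$ is a Euclidean ball. The notation $\operatorname{dist}$ will always mean distance in the maximum norm.

We say that $u$ has *order* $k$ on an open set if there $u=u_1+\dots+u_k$, with $u_i$ real, $\Delta u_i=\lambda_i^2u_i$ and $\lambda_i\ge0$. The next three lemmas are versions of standard elliptic estimates. We need their dependence on the $\lambda_i$, so proofs are given in Appendix A.

**Lemma 1:** If $u$ has order $k$ on $B(x,r)$, then

$$|u(x)|\le Cr^{-d}\int_{B(x,r)}|u|,\qquad |\nabla u(x)|\le Cr^{-1}\sup_{B(x,r)}|u|,$$

where $C$ depends only on $d$ and $k$.

**Lemma 2:** Let a path from $x$ to $x'$ have length at most $\ell r$, where $\ell\ge1$. Suppose $u$ has order $k$ and $|u|\le M$ on the Euclidean $r$-neighborhood of the path. If $|u|\le\varepsilon M$ on $B(x,r)$, where $0<\varepsilon\le1$, then

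$$|u(x')|\le2M\varepsilon^{\gamma^\ell}.$$

The constant $\gamma\in(0,1)$ depends only on $d$ and $k$.

**Lemma 3:** Let $u$ be positive and of order $k$ on $B(x,4r)$, with all $\lambda_i\le\Lambda$ and $\Lambda\ge1$. Then

$$\sup_{B(x,2r)}u\le e^{C\Lambda}\sup_{B(x,r)}u,$$

where $C$ depends only on $d$, $k$ and $r$.

We also use the Turán–Nazarov inequality [14]. Let $f(t)=\sum_{j=1}^Hc_je^{\beta_jt}$ with real $|\beta_j|\le\Lambda$, and let $E\subset I$ be intervals. Then, with an absolute constant $C$,

$$\sup_I|f|\le e^{\Lambda|I|}\left(\frac{C|I|}{|E|}\right)^{H-1}\sup_E|f|. \tag{2}$$

An affine function is a limit of sums of two exponentials with exponents tending to zero. It may therefore be added to $f$ if $H$ is replaced by $H+2$.

## 3. THE LAYERED NETWORK

Let $w_1,\dots,w_H\in\mathbb R^d$ be distinct. An input $x$ clamps the hidden layer to

$$h(x)=(e^{w_1\cdot x},\dots,e^{w_H\cdot x})^T.$$

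The nonlinearity in [1] is $e^{-z}$, and we have absorbed the sign into the weights.

Suppose the hidden vectors of the training inputs form a matrix $\Phi$ of full column rank, and let $b$ be their vector of labels. The APNN alternates between clamping the hidden layer and projecting onto the subspace of vectors $(\Phi a,b^Ta)$. In steady state the projection leaves the output unchanged. The normal equations then reduce to $\Phi^T(h(x)-\Phi a)=0$, so the output is

$$y(x)=\sum_{j=1}^Hc_je^{w_j\cdot x}, \tag{3}$$

with coefficient vector $\Phi(\Phi^T\Phi)^{-1}b$.

We call any function (3) with real coefficients a *network*. It is a *spoke network* if all the $w_j$ have the same positive length. Its positive and negative *regions* are the connected components of $\{y>0\}$ and $\{y<0\}$.

### Tasks

A *task* is a pair of disjoint compact sets $A_+,A_-$, not both empty. A function *solves* the task if it is positive on $A_+$ and negative on $A_-$. The task is *accessible* if each class lies in the unbounded component of the complement of the other.

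Divide $[-1,1]^d$ into $n^d$ equal closed cubes, called pixels. A task has *resolution* $n$ if both classes are unions of pixels. The classes are then at least one pixel width apart.

We will twice use a simple fact about a cubical grid of side $\sigma$. Move a point straight to the center of a grid cube containing it. Its distance from any closed grid face, of any dimension, stays at least the smaller of its initial value and $\sigma/2$. This is checked one coordinate at a time.

### Training

The APNN, given suitable bipolar training data, solves every task that (3) can solve.

**Lemma 4:** For a fixed hidden layer and task, exactly one of the following holds.

(i) The APNN solves the task after training on some set of at most $H$ points of $A_+\cup A_-$, labeled $\pm1$ by class.

(ii) There are finitely supported nonnegative measures $\mu_\pm$ on $A_\pm$, of combined mass one, such that $\mu=\mu_+-\mu_-$ satisfies

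$$\hat\mu(w_j)=0\quad(1\le j\le H),\qquad\text{where }\hat\mu(\zeta)=\int e^{\zeta\cdot x}\,d\mu(x). \tag{4}$$

In case (ii), no choice of coefficients solves the task.

*Proof:* Consider the compact convex hull of the vectors $\pm h(x)$, $x\in A_\pm$. Statement (ii) says that it contains the origin. In that case $\int y\,d\mu=0$ for every network, whereas a solution would make this integral positive.

Otherwise, let $v\ne0$ be the point of the hull nearest the origin, and put $c=v/|v|^2$. Then $c\cdot z\ge1$ on the hull, and $v$ is a combination of generators for which $c\cdot z=1$. Among those generators choose a basis of their span, and train on the corresponding inputs. Since $c$ is in the range of $\Phi$ and $\Phi^Tc=b$, the trained coefficient vector is $c$. ∎

## 4. DECISION REGIONS OF SPOKE NETWORKS

Discard any spoke whose coefficient is zero. The rest lie on a sphere, so each is a vertex of their convex hull. Call a spoke negative if its coefficient is negative. A *negative cluster* is a component of the graph formed by the negative spokes and the edges of the hull between them.

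**Theorem 1:** Every region of a spoke network contains $tw_j$, for some $j$ and all large $t$. Hence there are at most $H$ regions, and all are unbounded. The number of negative regions is at most the number of negative clusters. For every choice of spokes and signs, some coefficients attain this bound.

*Proof:* Scale the spokes to unit length. Choose $\varepsilon\in(0,1)$ less than a third of the least angle between them. Let $V_j$ consist of the points with $|x|>r_0$ whose angle with $w_j$ is less than $\varepsilon$. For large $r_0$, the $j$th term dominates on $V_j$, so $V_j$ lies in a single region. Outside all the $V_j$ we have $|y(x)|\le Ce^{|x|\cos\varepsilon}$.

Suppose a negative region $D$ meets no $V_j$. The ratio $-y(x)/\psi(|x|)$ is positive on $D$, vanishes on its boundary, and tends to zero at infinity within $D$. It therefore has a maximum $a>0$ in $D$. The function $y+a\psi(|x|)$ solves $\Delta u=u$, is nonnegative on $D$, and vanishes at a point of $D$. By (1) and analyticity, it vanishes identically. Then $D=\mathbb R^d$, a contradiction. Positive regions are treated by changing the sign of $y$.

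The remaining claims are immediate if all coefficients have one sign, so assume otherwise. Let negative spokes $w_i,w_j$ span an edge. Consider the directions $\theta$ for which

$$\max(w_i\cdot\theta,\,w_j\cdot\theta)>w_l\cdot\theta\quad\text{for all }l\ne i,j.$$

They form the union of two convex cones, which meet at any direction exposing the edge. This union thus contains a path from $w_i$ to $w_j$. On every sufficiently large dilate of the path, $y<0$. So $V_i$ and $V_j$ lie in the same region, which proves the bound.

For equality, make each positive coefficient at least the sum of the magnitudes of the negative ones. Let $S(x)$ be the set of spokes whose inner product with $x$ exceeds that of every positive spoke. If $y(x)<0$, then $S(x)$ is nonempty. It is connected in the edge graph, since from each vertex an increasing edge path leads to the face maximizing $w\cdot x$. Thus $S(x)$ lies in one negative cluster. Since $S(x')\supset S(x)$ for $x'$ near $x$, this cluster is constant on each negative region. Finally $w_j\in S(tw_j)$ for each negative spoke, so every cluster occurs. ∎

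It follows that a task solved by a spoke network is accessible.

### Example

The four diagonal unit spokes of the plane, with alternating signs, give

$$y=-4\sinh(x_1/\sqrt2)\sinh(x_2/\sqrt2).$$

This solves bipolar parity and has $H=4$ regions. By contrast, no number of spokes separates a point from a circle around it.

## 5. THE LOWER BOUND

**Theorem 2:** Fix $d\ge2$ and $k\ge1$. There is $c>0$ such that, for every sufficiently large $n$, some accessible task of resolution $n$ requires

$$H\ge\exp(cn^d)$$

hidden neurons in each of the following cases.

(a) The task is solved by a spoke network. The common length is arbitrary.

(b) The task is solved by a network plus an arbitrary affine function, and the weight vectors have at most $k$ different lengths, none exceeding $cn$.

The task is a long winding tunnel through a positive wall. Positivity limits the growth of the output in the wall. Labels at the closed end force the output somewhere in the tunnel to be much larger than in the wall. The logarithm of this excess must then grow geometrically all the way to the exit.

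Constants in this section depend only on $d$ and $k$. Lemmas 1 through 3 are used with order $k+1$, which covers both cases.

### The Task

Fix an integer $q\ge20$ and put $\delta=1/q$ and $r=\delta/2$. Take $q$ so large that at most half the area of any sphere of radius $1/6$ lies within distance $2\delta$ of the hyperplanes $x_i\in\mathbb Z$. An integer $m$ will be fixed below, and all constants introduced before that point are independent of it.

Rescale and translate the input cube so that it has a corner at the origin and its pixels have side $\sigma=\delta/(4m)$. This multiplies the weight vectors by $8mq/n$. With $J=\lfloor n/(4mq)\rfloor-1$, the input cube contains $Q=[0,J+1]^d$.

List $\{1,\dots,J\}^d$ as $z_0,\dots,z_L$, where $L=J^d-1$, in serpentine order. Thus $z_0=(1,\dots,1)$, consecutive points are lattice neighbors, the first coordinate varies fastest, and the last varies slowest. Put $z_{L+1}=z_L+e_d$, a point of $\partial Q$. Let $\Gamma$ be the polygonal path through these points.

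The *tunnel* is the set where $\operatorname{dist}(x,\Gamma)<\delta$. The *wall* is the union of the pixels of $Q$ that do not meet the tunnel. It contains every point of $Q$ at distance at least $2\delta$ from $\Gamma$.

The *chamber* $z_0+[-r,r]^d$ lies in the tunnel. Index its pixels by $\{0,\dots,4m-1\}^d$, and call a pixel a *dot* if all its indices are even. A dot is positive if its first index is divisible by four, and negative otherwise. Set

$$A_+=\text{wall}\cup\text{positive dots},\qquad A_-=\text{negative dots}.$$

The dots are disjoint cubes, so the complement of $A_-$ is connected. The tunnel with the positive dots removed is connected and reaches outside $Q$. Hence the task is accessible.

Let $u$ be a solution, written in the new coordinates. In case (a), let $\lambda$ be the new spoke length and put $\Lambda=\max(1,\lambda)$. In case (b), we will take $c\le1/(8mq)$, so that the new lengths are at most one, and we put $\Lambda=1$.

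### Growth in the Wall

For $0\le t\le L$, let *cell* $t$ be $z_t+[-\frac12,\frac12]^d$, and let $\Omega_t=z_t+(-0.7,0.7)^d$. Call a point of $[0.3,J+0.7]^d$ *deep* if its distance from $\Gamma$ is at least $0.3$. The corners of the cells are deep. If $x$ is deep, then $B(x,4r)$ lies in the wall.

Let $p=(\frac12,\dots,\frac12)$ and normalize $u$ by

$$\sup_{B(p,r)}|u|=1. \tag{5}$$

We show in Appendix B that every deep point of $\Omega_t$ is joined to $p$ by a path of deep points of length at most $C(1+\min(t,J))$. Apply Lemma 3 along this path in steps of length $r$. For deep $x\in\Omega_t$, we obtain

$$\sup_{B(x,r)}|u|\le W_t:=\exp\big[C_0\Lambda(1+\min(t,J))\big]. \tag{6}$$

### Growth in the Tunnel

Let $M_t$ be the larger of $W_t$ and the maximum of $|u|$ on cells $0,\dots,t$. Both $W_t$ and $M_t$ are nondecreasing.

A lattice edge not incident to $z_t$ is at distance at least one from $z_t$. So a point of $\Omega_t$ that is not deep is within $0.3$ of an edge of $\Gamma$ incident to $z_t$. For $t<L$, such a point lies in cell $t-1$, $t$ or $t+1$. Therefore

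$$\sup_{\Omega_t}|u|\le M_{t+1}\qquad(t<L). \tag{7}$$

Apply Lemma 2 to the segment from a corner of cell $t$ to any point of that cell. By (6) and (7), $|u|\le2W_t^\alpha M_{t+1}^{1-\alpha}$ on the cell, for a constant $\alpha\in(0,\frac12]$. By monotonicity, the same expression bounds $W_t$ and the values on earlier cells. Thus

$$M_t\le2W_t^\alpha M_{t+1}^{1-\alpha}.$$

Define the *excess* $g_t=\ln(M_t/W_t)\ge0$. Taking logarithms gives

$$g_{t+1}\ge(1+\alpha)g_t-E_t,\qquad E_t=\begin{cases}2+C_0\Lambda,&t<J,\\2,&t\ge J.\end{cases}$$

Since $E_t$ is nonincreasing, induction yields

$$g_s\ge\frac{2E_s}{\alpha}\quad\Longrightarrow\quad g_L\ge\Big(1+\frac\alpha2\Big)^{L-s}g_s. \tag{8}$$

It remains to find an index $s\le L/2$ at which this growth starts.

### Starting the Growth

*CASE (b):* Here $\Lambda=1$. Suppose $g_1<G:=2(2+C_0)/\alpha$. Then $M_1\le e^{G+2C_0}$. By (7) and Lemma 1, $|\nabla u|\le CM_1$ in the chamber. There is a zero of $u$ between any two dots of opposite sign, so each point of the chamber is within $C/m$ of a zero in the chamber. Hence $|u|\le CM_1/m$ on $B(z_0,r)$.

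Apply Lemma 2 along segments from $z_0$ to points of $B(p,r)$. Their $r$-neighborhoods lie in $\Omega_0$. For $m\ge C$, (5) gives

$$1\le2e^{G+2C_0}(C/m)^{\alpha'},$$

with $\alpha'>0$ independent of $m$. We now fix $m$ so large that this is false. Then $g_1\ge G$, and (8) applies with $s=1$.

*CASE (a):* Let $\nu_t$ be the maximum of $\max(-u,0)$ on cells $0,\dots,t$. Let $t<L$, and let $x$ be a point of one of these cells with $u(x)<0$. At least half of the sphere $\partial B(x,1/6)$ lies in the wall. Points of the sphere at which $u<0$ are not deep, so they lie in cells $0,\dots,t+1$. By (1),

$$\psi(\lambda/6)\,|u(x)|\le\tfrac12\nu_{t+1}.$$

The lower bounds on $\psi$ give $2\psi(\lambda/6)\ge e^{c_1\Lambda}$ with $c_1>0$. Taking $s=\lfloor L/2\rfloor$, we obtain

$$M_s\ge\nu_s\ge e^{c_1\Lambda s}\nu_0. \tag{9}$$

On a negative dot, $|u|\le\nu_0$. Apply Lemma 2, with radius $\sigma/2$, from the center of that dot to points of $B(p,r)$. Since $M_s\ge1$, (5) gives $1\le2M_s\nu_0^{\alpha''}$ for a constant $\alpha''>0$. Combining this with (9),

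$$(1+1/\alpha'')\ln(2M_s)\ge c_1\Lambda s.$$

On the other hand, $\ln W_s\le C_0\Lambda(1+J)$. Because $d\ge2$, the ratio $s/J$ tends to infinity. For all large $J$, uniformly in $\lambda$, we conclude that $s\ge J$ and $g_s\ge\Lambda J\ge4/\alpha$. So (8) applies.

### Counting the Neurons

In both cases, $g_L\ge\Lambda\exp(c_2J^d)$ for large $J$. In particular $M_L>W_L$, so some point $x$ of a cell has $\ln|u(x)|\ge g_L$. Apply (2) on the segment from $p$ to $x$, with $E$ its initial part of length $r$. By (5),

$$\Lambda\exp(c_2J^d)\le\ln|u(x)|\le\Lambda\sqrt d\,J+(H+1)\ln(CJ).$$

Since $\Lambda\ge1$ and $J$ is comparable to $n$, this gives $H\ge\exp(cn^d)$ for small $c>0$ and all large $n$. Theorem 2 is proved. ∎

## 6. A MATCHING UPPER BOUND

**Theorem 3:** Fix $d\ge2$ and a spoke length $\lambda>0$. There is a constant $C$ with the following property. If every direction is within angle $\exp(-Cn^d)$ of a spoke, then the APNN can be trained to solve any accessible task of resolution $n$.

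The sphere is covered by $O(\varepsilon^{1-d})$ caps of radius $\varepsilon$, so $\exp(O(n^d))$ spokes suffice. Together with Theorem 2, this shows that the worst accessible task needs $\exp(\Theta(n^d))$ unit spokes.

*Proof:* Constants here depend on $d$ and $\lambda$. Suppose every direction is within angle $1/(2K)$ of a spoke, where $K$ is an integer, and that an accessible task cannot be solved. Take $\mu$ from Lemma 4. We show that its potential is small far away, and then that it is small near the two classes.

### The Far Field

Put $R=\sqrt d$. Let $P$ be the Taylor polynomial of $\hat\mu$ of degree $K-1$. For complex $\zeta$,

$$|\hat\mu(\zeta)-P(\zeta)|\le\frac{(R|\zeta|)^Ke^{R|\zeta|}}{K!}. \tag{10}$$

By (4), $|P|\le\varepsilon:=(R\lambda)^Ke^{R\lambda}/K!$ at the spokes. On any great circle of the sphere $|w|=\lambda$, $P$ is a trigonometric polynomial of degree less than $K$. Bernstein's derivative inequality gives $\max|P|\le\varepsilon+\frac12\max|P|$ on the sphere, so $|P|\le2\varepsilon$ there.

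For $\xi\in\mathbb R^{d-1}$, put $\kappa=(\lambda^2+|\xi|^2)^{1/2}$ and $\zeta=(-i\xi,\kappa)$. This is the point of a complexified great circle at angle $-is$, where $s\ge0$ and $\lambda\cosh s=\kappa$. The standard growth bound for trigonometric polynomials gives

$$|P(\zeta)|\le2\varepsilon e^{Ks}\le2\varepsilon(2\kappa/\lambda)^K.$$

Since $|\zeta|\le2\kappa$, (10) now yields

$$|\hat\mu(\zeta)|\le3\,\frac{(2R\kappa)^Ke^{2R\kappa}}{K!}\le3\cdot2^{-K}e^{6R\kappa}.$$

Let $\mathcal G$ be the decaying fundamental solution of $\lambda^2-\Delta$, and put $\varphi=\mathcal G*\mu$. Write $x=(x',x_d)$. For $x_d>1$, Fourier transformation in $x'$ gives

$$\varphi(x)=(2\pi)^{1-d}\int e^{i\xi\cdot x'-\kappa x_d}\,\hat\mu(-i\xi,\kappa)\,\frac{d\xi}{2\kappa}.$$

Hence

$$|\varphi(x)|\le C2^{-K}\qquad(x_d\ge6R+1). \tag{11}$$

### The Near Field

Let $F_\pm$ be $A_\pm$ together with the bounded components of its complement. These sets are unions of pixels. They are disjoint, since a boundary point of $F_+\cap F_-$ would lie in $A_+\cap F_-$ or in $A_-\cap F_+$, contrary to accessibility. Their complements are connected open sets that cover $\mathbb R^d$. By the Mayer–Vietoris sequence, the complement of $F=F_+\cup F_-$ is connected.

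Extend the pixel grid, of side $\sigma=2/n$, to all of space. Each pixel not contained in $F$ is joined to the exterior of the input cube by a chain of at most $n^d+1$ such pixels, consecutive ones sharing a facet.

Let $x$ be within $\sigma$ of the input cube, with $\operatorname{dist}(x,F)\ge\sigma/4$. Move from $x$ to the center of its pixel, along the centers of such a chain, and then around the cube to $(6R+2)e_d$. This path has length at most $Cn^d\sigma$ and stays at distance at least $\sigma/4$ from $F$. On its $\sigma/8$-neighborhood, $\varphi$ has order one. Also $|\varphi|\le Cn^d$ there, because $|\mathcal G(z)|\le C|z|^{-d}$. Lemma 2, applied to the reversed path, and (11) give

$$|\varphi(x)|\le Cn^d\,2^{-K\gamma^{Cn^d}}. \tag{12}$$

Choose a smooth $\chi$ equal to one within distance $\sigma/4$ of $F_+$ and to zero beyond distance $3\sigma/4$. Its first and second derivatives can be bounded by $Cn^2$. Put $f(x)=e^{\lambda x_1}$. Then $(\lambda^2-\Delta)(\chi f)$ is supported where (12) holds, and

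$$e^{-\lambda}\mu_+(A_+)\le\int\chi f\,d\mu=\int\varphi\,(\lambda^2-\Delta)(\chi f)\,dx\le Cn^{d+2}\,2^{-K\gamma^{Cn^d}}.$$

The same bound holds for $\mu_-$. If $K\ge\exp(C'n^d)$ with $C'$ large, both masses are less than $1/2$. This contradicts their sum being one. ∎

**Corollary:** For $d\ge2$, a task is solved by some network of unit spokes if and only if it is accessible.

*Proof:* Necessity follows from Theorem 1. For sufficiency, scale the task into the input cube, which changes only $\lambda$. Each class lies in the interior of a connected unbounded set at positive distance from the other class. Such a set is formed from finitely many balls and paths and the exterior of a large ball. For large $n$, the pixels meeting the two classes therefore form an accessible task, and Theorem 3 applies. ∎

## 7. STOCHASTIC INTERCONNECTS

**Theorem 4:** Draw the $w_j$ independently and uniformly from $V=[-\frac12,\frac12]^d$, and let $0<\eta<1$. There is a constant $C$, depending only on $d$, such that the following holds when $H\ge C(n^d+\ln(1/\eta))$. With probability at least $1-\eta$, the hidden layer allows the APNN to be trained to solve every task of resolution $n$. Conversely, any fixed hidden layer that can solve all accessible tasks of resolution $n$ has $H\ge\lceil n/2\rceil^d$.

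*Proof:* Every task of resolution $n$ admits a function that equals $\pm1$ on $A_\pm$, is bounded by one, and has Lipschitz constant $O(n)$. By Jackson's theorem, it is approximated within $1/2$ on the input cube by a polynomial $f$ of degree at most $D=\lceil C_1n\rceil$. We are free to enlarge $C_1$. Put $K=2D+1$.

We use two known facts.

1. For a class of VC dimension $v$, a sample of $C(v+\ln(1/\eta))$ points meets every member of measure at least $1/4$, with probability at least $1-\eta$ [15]. The positivity sets of polynomials of degree less than $K$ have $v=O(K^d)$.
2. If $E\subset V$ has measure at least $1/2$, every such polynomial $P$ satisfies $\sup_V|P|\le(8d)^K\sup_E|P|$ [16].

Apply the first fact to $\{P>\tau\}$ and $\{P<-\tau\}$, where $\tau=\max_j|P(w_j)|$, and then apply the second. With the stated probability, all these polynomials satisfy

$$\sup_V|P|\le(8d)^K\max_j|P(w_j)|. \tag{13}$$

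Suppose (13) holds but some task cannot be solved. Take $\mu$ from Lemma 4 and $P$ as in (10). Then $\sup_V|P|\le C^K/K!$. On a fixed cube, the sum of the absolute coefficients of a polynomial of degree at most $K$ is at most $C^K$ times its supremum. The coefficient of $w^\beta$ in $P$ is $\int x^\beta d\mu/\beta!$. Hence every moment of $\mu$ of degree at most $D$ has magnitude at most $C^KD!/K!$. Applying the coefficient bound also to $f$,

$$\frac12\le\int f\,d\mu\le\frac{C^D}{D!}.$$

Here $C$ does not depend on $C_1$, so the inequality is false when $C_1$ is large.

For the converse, choose $\lceil n/2\rceil^d$ pairwise disjoint pixels, with centers $x_i$. Every labeling of them is accessible. If $H$ is smaller than their number, there is a nontrivial relation $\sum a_ih(x_i)=0$. No network solves the task whose labels are the signs of the nonzero $a_i$. ∎

## 8. NOTES

(a) The affine term in Theorem 2(b) covers a nonzero output threshold. It also covers the direct input-to-output interconnects used elsewhere in [1].

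(b) Consider a softmax unit $\sum v_je^{w_j\cdot x}/\sum e^{w_j\cdot x}$ with scalar values and keys of equal length. Comparing it with a threshold $\tau$ gives the sign of a spoke network with $c_j=v_j-\tau$. Theorems 1 and 2(a) therefore apply at every temperature. They also apply to the sign of a weighted sum of isotropic Gaussians of equal width with centers on a sphere.

(c) The linear storage capacity found in [1] concerns finitely many training points and is consistent with Theorem 2. The exponential cost comes from generalizing correctly to whole pixels.

(d) Theorems 3 and 4 count neurons. They assume exact arithmetic and a suitably chosen training set.

(e) We have not determined whether Theorem 2(b) holds without its bound on the lengths, or what happens when a small fraction of each pixel may be misclassified.

## REFERENCES

1. R.J. Marks II, S. Oh, L.E. Atlas and J.A. Ritcey, "Homogeneous and layered alternating projection neural networks," in **Real-Time Signal Processing for Industrial Applications**, SPIE vol. 960, pp. 217-232, 1989.

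2. R.J. Marks II, L.E. Atlas, D.C. Park and S. Oh, "The effect of stochastic interconnects in artificial neural network classification," Proc. IEEE International Conference on Neural Networks, San Diego, 1988.

3. E. Feliu and M.L. Telek, "On generalizing Descartes' rule of signs to hypersurfaces," Adv. Math., vol. 408, 2022; arXiv:2107.10002.

4. M.L. Telek, "Geometry of the signed support of a multivariate polynomial and Descartes' rule of signs," SIAM J. Appl. Algebra Geom., vol. 8, 2024.

5. H.-P. Beise, S. Dias Da Cruz and U. Schröder, "On decision regions of narrow deep neural networks," Neural Networks, vol. 140, pp. 121-129, 2021.

6. R. Eldan and O. Shamir, "The power of depth for feedforward neural networks," Proc. Conference on Learning Theory, 2016.

7. M. Telgarsky, "Benefits of depth in neural networks," Proc. Conference on Learning Theory, 2016.

8. M. Stinchcombe and H. White, "Approximating and learning unknown mappings using multilayer feedforward networks with bounded weights," Proc. International Joint Conference on Neural Networks, 1990.

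9. P.D. Lax, "A stability theorem for solutions of abstract differential equations, and its application to the study of the local behavior of solutions of elliptic equations," Comm. Pure Appl. Math., vol. 9, pp. 747-766, 1956.

10. B. Malgrange, "Existence et approximation des solutions des équations aux dérivées partielles et des équations de convolution," Ann. Inst. Fourier, vol. 6, pp. 271-355, 1956.

11. A. Enciso and D. Peralta-Salas, "Submanifolds that are level sets of solutions to a second-order elliptic PDE," Adv. Math., vol. 249, pp. 204-249, 2013.

12. A. Rüland and M. Salo, "Quantitative Runge approximation and inverse problems," Int. Math. Res. Not., no. 20, pp. 6216-6234, 2019.

13. F. Nazarov, L. Polterovich and M. Sodin, "Sign and area in nodal geometry of Laplace eigenfunctions," Amer. J. Math., vol. 127, pp. 879-910, 2005.

14. F.L. Nazarov, "Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type," St. Petersburg Math. J., vol. 5, pp. 663-717, 1994.

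15. A. Blumer, A. Ehrenfeucht, D. Haussler and M.K. Warmuth, "Learnability and the Vapnik-Chervonenkis dimension," J. ACM, vol. 36, pp. 929-965, 1989.

16. Yu.A. Brudnyi and M.I. Ganzburg, "On an extremal problem for polynomials in n variables," Math. USSR Izv., vol. 7, pp. 345-356, 1973.

## APPENDIX A: *Local Estimates*

*Proof of Lemma 1:* Dilate a fixed smooth radial probability density so that it is supported in $B(0,r/(2k))$. Let $S$ denote convolution with it. By (1), $Su_i=a_iu_i$ with $a_i\ge1$. Thus

$$\prod_{i=1}^k(I-S/a_i)\,u=0\quad\text{on }B(x,r/2).$$

Expanding expresses $u$ as a combination of $Su,\dots,S^ku$ whose coefficients have absolute sum less than $2^k$. So on this ball $u$ equals its convolution with a kernel supported in $B(0,r/2)$. The kernel is bounded by $Cr^{-d}$ and its gradient by $Cr^{-d-1}$, whatever the $\lambda_i$. Both estimates follow. ∎

*Proof of Lemma 2:* Derivatives of $u$ also have order $k$. Let $z$ be on the path and $v$ a unit vector. Using Lemma 1 $j$ times with radius $r/(2j)$ gives

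$$|\partial_v^ju(z)|\le(Cj/r)^jM.$$

Hence, for $\rho=cr$ with a small constant $c\le1/8$, the function $t\mapsto u(z+tv)$ extends holomorphically to $|t|<4\rho$ with modulus at most $2M$.

Apply the two constants theorem to this disc slit along $[-\rho,\rho]$. The slit has harmonic measure at least an absolute constant $\beta\in(0,1)$ at points with $|t|\le2\rho$. Taking all directions $v$,

$$\sup_{B(z,2\rho)}\frac{|u|}{2M}\le\left(\sup_{B(z,\rho)}\frac{|u|}{2M}\right)^\beta.$$

Advance along the path in steps of length at most $\rho$. At most $2\ell/c$ steps are needed, which proves the lemma with $\gamma=\beta^{2/c}$. ∎

*Proof of Lemma 3:* Put $U=\sup_{B(x,r)}u$ and

$$a_j=\Delta^ju(x)=\sum_i\lambda_i^{2j}u_i(x).$$

Repeated use of Lemma 1 gives $|a_j|\le CU$ for $j<k$. The numbers $a_j/\Lambda^{2j}$ satisfy the recurrence with characteristic polynomial $\prod_i(X-\lambda_i^2/\Lambda^2)$, whose coefficients have absolute sum at most $2^k$. Therefore $|a_j|\le CU(2^k\Lambda^2)^j$ for all $j$.

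By its definition, $\psi(s)=\sum_j\psi_js^{2j}$ with $0\le\psi_j\le1/(2j)!$. By (1), the mean of $u$ on a sphere of radius $s<4r$ about $x$ is

$$\sum_j\psi_ja_js^{2j}\le CU\exp(2^{k/2}\Lambda s).$$

Since $u$ is positive, it follows that $\int_{B(x,4r)}|u|\le e^{C\Lambda}U$. Now apply the first estimate of Lemma 1 at each point of $B(x,2r)$. ∎

## APPENDIX B: *Short Paths in the Wall*

**Lemma 5:** In the notation of Section 5, every deep point of $\Omega_t$ is joined to $p$ by a path of deep points of length at most $C(1+\min(t,J))$.

*Proof:* The point lies in a unit cube of the integer lattice that has $z_t$ as a vertex. The center of that cube is a corner of cell $t$. By the grid fact in Section 3, the segment to this center is deep. It therefore suffices to treat the corners of cell $t$.

*Case 1: $d\ge3$.* A point on an edge of a cell has at least $d-1$ half-integer coordinates. A point of $\Gamma$ has at least $d-1$ integer coordinates. Since $2(d-1)>d$, the two points differ by at least $1/2$ in some coordinate. So all cell edges are deep. Along them, a corner of cell $t$ is reached from $p$ in at most $d+\min(t,dJ)$ steps.

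*Case 2: $d=2$.* The left, right and bottom sides of the square $[\frac12,J+\frac12]^2$ are deep. Each line $x_2=j+\frac12$, $1\le j\le J$, is crossed by $\Gamma$ exactly once, at an integer abscissa. Every corner is thus joined to the left or right side by a deep horizontal segment, and hence to $p$ by a deep path of length at most $3J$. This suffices when $t\ge J-1$.

If $t\le J-2$, then $z_t=(t+1,1)$, and $\Gamma$ crosses $x_2=\frac32$ only at $x_1=J$. The corners of cell $t$ are then reached by way of the left side, along paths of length at most $t+2$. ∎
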